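# QUANTIZATION OF THE VARIANCE CONSTANT OF RADIAL KERNEL ESTIMATORS WITH GENERAL REFERENCE MEASURE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The central limit theorem for kernel estimators of a density with respect to a measure $\nu$ on $R^d$ assumes that a certain variance constant converges as the bandwidth tends to zero. We ask which measures allow this. Let $\nu$ be a Radon measure of polynomial growth, and let the kernel be radial, nonincreasing, absolutely continuous and rapidly decreasing. At $\nu$-almost every doubling point the limit can only be one of the constants belonging to Lebesgue measure in dimensions $0,1,\dots,d$. At such points, convergence in logarithmic density is equivalent to flatness of $\nu$, with a matching dimension, in logarithmic density. For the Epanechnikov and Gaussian kernels it forces an integer local dimension. We apply this to the limit laws of the estimator for uniformly ergodic Markov chains with a transition density.

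*Key words and phrases:* Kernel estimator, general state space, asymptotic variance, tangent measure, Marstrand's theorem, analytic wave front set.

## 1. Introduction

The asymptotic normality of kernel estimators for Markov chains goes back to Roussas (1969) and Rosenblatt (1970). Campos and Dorea (2005) took the stationary density $f$ with respect to a general measure $\nu$ on $R^d$ and studied

$$f_n(x)=\frac1n\sum_{i=1}^nW(h_n,x,X_i).\tag{1.1}$$

Their normalization is $\sqrt{n\gamma_n(x)}$, where $\gamma_n(x)=\nu(B(x,h_n))$ and $B(x,h)$ is the closed Euclidean ball. Their hypothesis (3.15) requires that

$$\tau^2(h,x)=\nu(B(x,h))\int W^2(h,x,y)\,\nu(dy)\tag{1.2}$$

converge along $h_n$. In kernel regression, Ferraty *et al.* (2007) obtain the convergence of the same constant from an assumption on ratios of small ball probabilities. Schafgans and Zinde-Walsh (2026) prove asymptotic normality under doubling-type conditions, and Kendrick (2025) treats density estimation on rectifiable sets.

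We ask for which $\nu$ the limit of (1.2) exists, and what it can be, for the weights

$$W(h,x,y)=\frac{K(|y-x|/h)}{\int K(|z-x|/h)\,\nu(dz)}.\tag{1.3}$$

Put $a=-K'$ and $b=-(K^2)'$. If $\nu(B(x,h))$ is proportional to $h^s$, then (1.2) equals

$$\tau_s^2=\int_0^\infty t^sb(t)\,dt\Big/\Big(\int_0^\infty t^sa(t)\,dt\Big)^2 .\tag{1.4}$$

One might expect a fractal of dimension $s$ to produce the limit $\tau_s^2$. We prove that, for the measures and kernels of Condition 1 below, only $\tau_0^2,\dots,\tau_d^2$ can occur at almost every doubling point. Moreover, $\nu$ must then be flat at almost all small scales. Under the bandwidth and boundedness assumptions of Condition 2, the doubling property itself follows from the existence of a positive limit.

The closest results are in geometric measure theory. Marstrand (1964) showed that $\nu(B(x,h))/h^s$ has a positive finite limit on a set of positive measure only if $s$ is an integer. Preiss (1987) obtained flat tangent measures from the existence of densities or of limits of ball ratios. Kirchheim and Preiss (2002) used Gaussian integrals and analyticity for uniformly distributed measures; see also Pigati (2026). These hypotheses lead to identities that are linear in the tangent measure, and such identities can be integrated against a Gaussian. The identity produced by (1.2) is quadratic and involves one fixed kernel, which need not be smooth. We show that it makes the mass of a ball analytic in the radius, and that this is impossible for a recurrent measure that is not flat.

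Section 2 lists the assumptions and the results that we quote. Section 3 proves the rigidity statement, and Section 4 determines the possible limits of (1.2). Section 5 returns to Markov chains.

## 2. Preliminaries

CONDITION 1. The measure $\nu$ is Radon, and $\nu(B(0,r))$ grows at most polynomially. The kernel $K:[0,\infty)\to[0,1]$ is nonincreasing and absolutely continuous, with $K(0)=1$ and $K(t)=O(t^{-m})$ as $t\to\infty$ for every $m$.

This is assumed throughout. It covers the Epanechnikov, triangular, biweight, tricube and Gaussian kernels.

CONDITION 2. We have $h_n\downarrow0$, $h_{n+1}/h_n\to1$, and $\sup_{n,y}\gamma_n(x)W(h_n,x,y)<\infty$ at the point $x\in\operatorname{supp}\nu$.

The last requirement is (2.6) of Campos and Dorea (2005). It is automatic when $K(1)>0$, and also at the points defined next.

DEFINITION 2.1. A point $x\in\operatorname{supp}\nu$ is a *doubling point* if $\limsup_{h\to0}\nu(B(x,2h))/\nu(B(x,h))<\infty$.

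At a doubling point there are $C,q\ge1$ such that the inequality

$$\sigma(B(z,tr))\le Ct^q\sigma(B(z,r)),\qquad t\ge1,\tag{2.1}$$

holds for $\sigma=\nu$, $z=x$ and $r\le1$.

DEFINITION 2.2. For a Radon measure $\sigma$ and $z\in\operatorname{supp}\sigma$, let $\sigma_{z,r}$ be the image of $\sigma$ under $y\mapsto(y-z)/r$, divided by $\int(1-|y-z|/r)_+\,\sigma(dy)$. A measure is *flat of dimension $k$* if it is a positive multiple of Lebesgue measure on a $k$-dimensional linear subspace. For $k=0$ this is a point mass at $0$.

Measures carry the vague topology. At a doubling point, the closure $\mathcal K_x$ of $\{\nu_{x,h}:h\le1\}$ is compact. Integrals of continuous rapidly decreasing functions are continuous on $\mathcal K_x$. Every limit of $\nu_{x,h}$ as $h\to0$ satisfies (2.1) at $z=0$ for all $r>0$.

DEFINITION 2.3. A set of scales $A$ has *logarithmic density zero* if $T^{-1}\int_0^T1_A(e^{-t})\,dt\to0$. We say that $g(h)\to c$ *in logarithmic density* if $\{h:|g(h)-c|>\epsilon\}$ is such a set for every $\epsilon>0$. A *tangent distribution* at a doubling point $x$ is a weak limit point of $T^{-1}\int_0^T\delta_{\nu_{x,e^{-t}}}\,dt$ as $T\to\infty$.

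DEFINITION 2.4. A point $y\in\operatorname{supp}\sigma$ is a *return point* of $\sigma$ if, for every neighbourhood $U$ of $\sigma_{y,1}$, the set $\{j\in\mathbb N:\sigma_{y,2^{-j}}\in U\}$ has positive lower density.

We quote three groups of results.

LEMMA 2.1. (Hochman (2010), Theorem 1.7 and Lemma 3.1; see also Käenmäki *et al.* (2015), Theorem 3.10) *There is a $\nu$-null set $\mathcal N$ such that every tangent distribution $Q$ at a doubling point $x\notin\mathcal N$ has the following properties.*

(a) *$Q$ is invariant under $\sigma\mapsto\sigma_{0,r}$ for every $r>0$.*

(b) *If $Q(\mathcal A)=1$, then $Q$-almost every $\sigma$ satisfies $\sigma_{y,1}\in\mathcal A$ for $\sigma$-almost every $y$.*

Hochman's Theorem 1.7 concerns measures restricted to the unit cube and normalized there. At a doubling point, (a) holds by continuity of the dilations, so the restriction map is $Q$-a.e. continuous. His Lemma 3.1, by which an invariant distribution is determined by its restriction, then gives the form above.

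Write $\mathbb B(z,r)$ for the closed ball in $\mathbb C^k$. For a plurisubharmonic (psh) function $u\not\equiv-\infty$ on a domain, put

$$m(z,r)=\max_{\mathbb B(z,r)}u,\qquad\Delta(z,r)=m(z,2r)-m(z,r).$$

LEMMA 2.2. (Klimek (1991); Hörmander (1990), Theorem 4.1.9)

(a) *$m(z,r)$ is finite, nondecreasing and convex in $\log r$, and tends to $u(z)$ as $r\to0$. In particular, $\Delta(z,r)$ is nonnegative and nondecreasing in $r$.*

(b) *A locally uniformly upper bounded sequence of psh functions either tends to $-\infty$ locally uniformly or has a subsequence converging in $L^1_{loc}$ to a psh function. Along this subsequence, $m_j(z_j,r)\to m(z,r)$ whenever $z_j\to z$, by Hartogs' lemma.*

For a measure $\sigma$ of polynomial growth on $R^k$, let $\Gamma$ be the closed cone generated by the support of its Fourier transform $\hat\sigma$. Let $\Sigma_y$ consist of $0$ and all $\xi$ such that $(y,\xi)$ lies in the analytic wave front set of $\sigma$.

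LEMMA 2.3. (Hörmander (1990), Sections 8.4, 8.5 and 9.6)

(a) *$\Sigma_y\subset\Gamma$ for every $y$.*

(b) *If $\xi\notin\Sigma_y$, there is a smooth compactly supported $\chi$, with $0\le\chi\le1$ and $\chi=1$ near $y$, such that $\widehat{\chi\sigma}$ is rapidly decreasing in a conic neighbourhood of $\xi$.*

(c) *If $x\notin\operatorname{supp}\sigma$ and $y$ is a point of the support nearest to $x$, then $\Sigma_y+R\,(x-y)=\Sigma_y$.*

Part (c) is Kashiwara's watermelon theorem together with the microlocal Holmgren theorem. Both are stated for half-spaces in Dos Santos Ferreira *et al.* (2009), Section 1.2. An inversion centred at $x$ reduces (c) to that case, since the analytic wave front set is invariant under analytic changes of variable.

## 3. Rigidity of the variance equation

Let $F(r)=\sigma(B(z,r))$. By Fubini's theorem, $\int K(|y-z|/r)\,\sigma(dy)=\int F(tr)a(t)\,dt$, and likewise for $K^2$ and $b$. Thus the constant (1.2), computed for $\sigma$ at $z$, equals $c$ at all scales exactly when

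$$F(r)\int_0^\infty F(tr)b(t)\,dt=c\Big(\int_0^\infty F(tr)a(t)\,dt\Big)^2,\qquad r>0.\tag{3.1}$$

Our first lemma is in the spirit of Nussbaum's (1973) analyticity theorem for delay equations.

LEMMA 3.1. *Let $F>0$ be nondecreasing, with $F(tr)\le Ct^qF(r)$ for $t\ge1$ and $r>0$, and let $F$ satisfy (3.1). There are $\eta,C_0>0$, depending only on $K,C,q,c$, such that*

$$F\text{ extends holomorphically to }|\arg r|<\eta,\quad\text{with }|F(r)|\le C_0F(|r|).\tag{3.2}$$

PROOF. Put $\Phi(u)=F(e^u)$, $\alpha(s)=e^sa(e^s)$, $\beta(s)=e^sb(e^s)$ and $(\alpha\star\Phi)(u)=\int\Phi(u+s)\alpha(s)\,ds$. Equation (3.1) reads $\Phi=c(\alpha\star\Phi)^2/(\beta\star\Phi)$.

With $w(s)=Ce^{q\max(s,0)}$ we have $\Phi(u)/w(-s)\le\Phi(u+s)\le w(s)\Phi(u)$. Also $\alpha$ and $\beta$ are probability densities belonging to $L^1(w)$. Hence there are $0<m\le M$, depending only on $K,C,q$, such that both $\alpha\star\Phi$ and $\beta\star\Phi$ lie between $m\Phi$ and $M\Phi$. Set $C_0=8cM^2/m$. The equation shows that $C_0\ge1$.

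Given $\delta>0$, write $\alpha=\alpha_0+\alpha_1$, where $\alpha_0$ is a finite linear combination of Gaussian functions and $\int|\alpha_1|w\le\delta$. Split $\beta$ in the same way. The function $A_0(\zeta)=\int\Phi(t)\alpha_0(t-\zeta)\,dt$ is entire. There is $\eta>0$, independent of $\Phi$, such that

$$|A_0(u+iv)-A_0(u)|\le\Phi(u)\int w(s)|\alpha_0(s-iv)-\alpha_0(s)|\,ds\le\delta\Phi(u),\qquad|v|<\eta.$$

The same holds for the function $B_0$ built from $\beta_0$.

Let $\mathcal X$ be the set of holomorphic $\Psi$ on the strip $|v|<\eta$ with $|\Psi(u+iv)|\le C_0\Phi(u)$. It is complete for the norm $\sup|\Psi(u+iv)|/\Phi(u)$. Define

$$\mathcal T\Psi=c\,\frac{(A_0+\alpha_1\star\Psi)^2}{B_0+\beta_1\star\Psi}.$$

At $u+iv$, the sums $A_0+\alpha_1\star\Psi$ and $B_0+\beta_1\star\Psi$ are within $(2+C_0)\delta\Phi(u)$ of $(\alpha\star\Phi)(u)$ and $(\beta\star\Phi)(u)$, respectively. Suppose $(2+C_0)\delta\le m/2$. After division by $\Phi(u)$, the pair of sums lies in the convex set $\{|x|\le2M,\ \operatorname{Re}y\ge m/2\}$. On this set $cx^2/y$ is Lipschitz and bounded by $C_0$. Therefore $\mathcal T$ maps $\mathcal X$ into itself, and it is a contraction when $\delta$ is small.

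The same estimates make $\mathcal T$ a contraction on the measurable functions on the real line with $|\Psi|\le C_0\Phi$. There $\Phi$ is a fixed point. Hence the fixed point in $\mathcal X$ extends $\Phi$. □

To pass from centres in the support to complex centres, we need to know that the support is not pluripolar. The next lemma is an analogue for psh functions of the simplex lemma of Logunov (2018).

LEMMA 3.2. *For $k\ge1$ and $\kappa>0$ there is an integer $T\ge2$ with the following property. If $u$ is psh near $\mathbb B(0,2^{T+2})$ and the real points $z_0,\dots,z_k\in B(0,2)$ span a simplex of volume at least $\kappa$, then for some $i$*

$$\Delta(z_i,2^{-T})\le(1-1/T)\,\Delta(z_i,2^T).$$

PROOF. Otherwise, take a counterexample for every $T$, normalized by $m(z_0,1)=0$ and $\Delta(z_0,1)=\log2$. By monotonicity, $\Delta(z_i,r)/\Delta(z_i,1)\to1$ as $T\to\infty$, for every $i$ and $r$. In particular $m(z_0,2^j)\to j\log2$ for every integer $j$.

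By Lemma 2.2, a subsequence yields a psh function $u$ on $\mathbb C^k$ and affinely independent real points $z_i$ for which each $\Delta(z_i,\cdot)$ is constant. By convexity, $m(z_i,r)$ is affine in $\log r$, and $m(z_0,r)=\log r$. Since $m(z_0,r-4)\le m(z_i,r)\le m(z_0,r+4)$, letting $r\to\infty$ gives $m(z_i,r)=\log r$ for all $i$.

For $w\ne0$, the function $\zeta\mapsto u(z_i+\zeta w)-\log|\zeta|$ is subharmonic and bounded above on $\mathbb C\setminus\{0\}$. It is therefore constant. So a homothety with centre $z_i$ and ratio $\zeta$ adds $\log|\zeta|$ to $u$.

Compose the homothety of ratio $\zeta$ about $z_0$ with that of ratio $1/\zeta$ about $z_i$. The result is the translation by $(1-1/\zeta)(z_i-z_0)$, and it leaves $u$ invariant. These translations generate $\mathbb C^k$. Thus $u$ is constant, contradicting $m(z_0,r)=\log r$. □

In the rest of this section we assume the following about $\sigma$.

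CONDITION 3. The measure $\sigma$ is a Radon measure on $R^k$, $k\ge1$, whose support $S$ contains $0$ and spans $R^k$. Inequality (2.1) holds with fixed constants for all $z\in S$ and $r>0$. Moreover, $\sigma$-almost every point is a return point.

LEMMA 3.3. *Under Condition 3 there is $\vartheta\in(0,1)$ such that, for $R=1$ and every entire function $g$ on $\mathbb C^k$,*

$$\max_{\mathbb B(0,R)}|g|\le\Big(\max_{S\cap B(0,R)}|g|\Big)^{\vartheta}\Big(\max_{\mathbb B(0,2R)}|g|\Big)^{1-\vartheta}.\tag{3.3}$$

PROOF. (i) Suppose that (3.3) fails for $\vartheta=4^{-j}$ and a function $g_j$, for every $j\ge1$. Normalize $g_j$ to have maximum modulus $1$ on $\mathbb B(0,2)$. A positive multiple $u_j$ of $\log|g_j|$ then satisfies

$$u_j\le0\text{ on }\mathbb B(0,2),\qquad\max_{\mathbb B(0,1)}u_j=-1,\qquad u_j\le-4^j\text{ on }S\cap B(0,1).$$

By Lemma 2.2(b), the $u_j$ are bounded in $L^1_{loc}$ of the open ball of radius $2$. Hence $u=\sum2^{-j}u_j$ is psh there, is not identically $-\infty$, and equals $-\infty$ on $S\cap B(0,1)$. We obtain a contradiction by showing that $u>-\infty$ at $\sigma$-almost every point of $B(0,1)$.

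(ii) Call $j$ an *$M$-scale* of $y$ if $S\cap B(y,2^{-j})$ contains the vertices of a simplex of volume at least $2^{-jk}/M$. Let $y$ be a return point. The support of $\sigma_{y,1}$ contains a nondegenerate simplex, and the support of every nearby measure contains a nearby simplex. So, for some integer $M$, the $M$-scales of $y$ have lower density at least $1/M$. Fix $M$, and let $Y$ be the set of such $y$ in $B(0,1)$.

Take $T$ from Lemma 3.2 with $\kappa=1/(2M)$. For large $j$ put

$$D_j=\{z\in B(0,3/2):\ \Delta(z,2^{-j-T})\le(1-1/T)\Delta(z,2^{-j+T})\}.$$

Choose $\epsilon\in(0,1/2)$ so that moving the vertices of such a simplex by at most $2\epsilon2^{-j}$ leaves its volume at least $2^{-jk}/(2M)$. If $j$ is a large $M$-scale of $y\in Y$, then

$$B(z',2\epsilon2^{-j})\subset D_j\quad\text{for some }z'\in S\cap B(y,2^{-j}).\tag{3.4}$$

Indeed, otherwise we could choose a point outside $D_j$ near each vertex, contrary to the rescaled Lemma 3.2.

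(iii) By Borel's normal number theorem and Fubini's theorem, we can translate the dyadic grid so that $\sigma$-almost every point has normal binary coordinates. Let $\mathcal F_j$ be generated by the cubes of side $2^{-j}$. Choose $J$ with $\sqrt k\,2^{-J}\le\epsilon$ and $k2^{2-J}\le1/(2M)$.

For almost every $y$, the ball $B(y,2^{1-j})$ lies in a single cube of side $2^{J-j}$, except for a set of $j$ of density at most $1/(2M)$. Let $D_j'$ be the union of the cubes of side $2^{-j-J}$ contained in $D_j$. In the situation of (3.4), $D_j'$ contains $B(z',\epsilon2^{-j})$. Therefore, for almost every $y\in Y$ and all $j$ in a set of lower density at least $1/(2M)$,

$$\sigma(D_j'\mid\mathcal F_{j-J})(y)\ge\frac{\sigma(B(z',\epsilon2^{-j}))}{\sigma(B(z',\sqrt k\,2^{J-j}))}\ge\delta,$$

where $\delta>0$ comes from (2.1).

Along each residue class modulo $2J$, the variables $1_{D_j'}-\sigma(D_j'\mid\mathcal F_{j-J})$ are bounded martingale differences. Their averages tend to zero almost everywhere. Thus almost every $y\in Y$ belongs to $D_j$ for a set of $j$ of positive lower density.

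Pass to a $2T$-separated subset of these $j$, again of positive lower density. Since $\Delta(y,\cdot)$ is monotone, $\Delta(y,2^{-j})$ decays geometrically in $j$. Hence, for large $j_0$,

$$u(y)=m(y,2^{-j_0})-\sum_{j>j_0}\Delta(y,2^{-j})>-\infty.\qquad\square$$

LEMMA 3.4. *Assume Condition 3. Let $y$ be a return point and let $U\subset R^k$ be open. Let $g_\lambda$, $\lambda\ge1$, be continuous $\sigma$-integrable functions with $|g_\lambda|\le1$, such that $g_\lambda(y+w/\lambda)\to1$ locally uniformly in $w$ as $\lambda\to\infty$. If $\widehat{g_\lambda\sigma}(\lambda\xi)=O(\lambda^{-m})$ for every $m$, uniformly in $\xi\in U$, then $U\cap\Gamma=\emptyset$.*

PROOF. Choose $r_j\to0$ with $\sigma_{y,r_j}\to\sigma_{y,1}$. Fix $t>0$ and put $\lambda_j=t/r_j$. By (2.1), the measures $g_{\lambda_j}(y+r_jw)\,\sigma_{y,r_j}(dw)$ converge to $\sigma_{y,1}$ as tempered distributions.

The normalizing divisor of $\sigma_{y,r_j}$ is at least a constant times $r_j^q$. So the Fourier transforms of these measures tend to zero uniformly on $tU$. Translation does not change the support of a Fourier transform. Hence $\hat\sigma$ vanishes on the open cone $\bigcup_{t>0}tU$. □

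PROPOSITION 3.1. *Assume Condition 3. Suppose that $r\mapsto\sigma(B(z,r))$ satisfies (3.2), with fixed constants, for $\sigma$-almost every $z$. Suppose also that (3.3) holds with a fixed $\vartheta$ for arbitrarily small $R$. Then $\sigma$ is a multiple of Lebesgue measure on $R^k$.*

PROOF. (i) For $z\in\mathbb C^k$ and $\operatorname{Re}\zeta>0$ put

$$H(z,\zeta)=\int\exp\Big\{-\zeta\sum_l(w_l-z_l)^2\Big\}\,\sigma(dw).$$

We first bound $H$ up to the imaginary $\zeta$-axis, by a Hartogs series argument. Below, $C$ denotes constants independent of $\lambda$, $n$, $z$ and $R$.

For real $z$ we have $H(z,\zeta)=\zeta\int_0^\infty e^{-\zeta v}\sigma(B(z,\sqrt v))\,dv$. We may assume $\eta<\pi/4$. For almost every $z\in B(0,1)$, (3.2) allows us to turn the path of integration to $\arg v=-3\eta/2$. This continues $H(z,\cdot)$ holomorphically to the region $0\le\arg\zeta\le\pi/2+\eta$, $|\zeta|\ge1/2$. By the polynomial growth of $\sigma$, we have $|H|\le C$ there.

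Fix $\kappa\in(0,1/8)$ so small that, for all $\lambda\ge1$, this region contains the disc of radius $2\kappa\lambda$ about $\zeta_\lambda=\lambda(\kappa+i)$. Expand

$$H(z,\zeta)=\sum_{n\ge0}c_n(z)(\zeta-\zeta_\lambda)^n,\qquad|\zeta-\zeta_\lambda|<\kappa\lambda.$$

The $c_n$ are entire in $z$. Let $R<1$ be a radius for which (3.3) holds. Cauchy's estimate and continuity give

$$|c_n(z)|\le C(2\kappa\lambda)^{-n},\qquad z\in S\cap B(0,R).\tag{3.5}$$

For complex $z$, completing the square gives

$$|H(z,\zeta)|\le\exp\Big\{\frac{2|\zeta|^2|\operatorname{Im}z|^2}{\operatorname{Re}\zeta}\Big\}\int e^{-\operatorname{Re}\zeta\,|w-\operatorname{Re}z|^2/2}\,\sigma(dw).$$

Choose $\epsilon>0$ with $\theta:=2^{-\vartheta}(1-\epsilon)^{\vartheta-1}<1$. On the circle $|\zeta-\zeta_\lambda|=(1-\epsilon)\kappa\lambda$ we have $\operatorname{Re}\zeta\ge\epsilon\kappa\lambda$ and $|\zeta|\le2\lambda$. Thus, with $C_1=32/(\epsilon\kappa)$,

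$$|c_n(z)|\le Ce^{C_1\lambda R^2}((1-\epsilon)\kappa\lambda)^{-n},\qquad z\in\mathbb B(0,2R).\tag{3.6}$$

By (3.3), (3.5) and (3.6), we get $|c_n|\le Ce^{C_1\lambda R^2}\theta^n(\kappa\lambda)^{-n}$ on $\mathbb B(0,R)$. Summing the series,

$$|H(z,\lambda(s+i))|\le Ce^{C_1\lambda R^2},\qquad z\in\mathbb B(0,R),\quad0<s<\kappa,\quad\lambda\ge1.\tag{3.7}$$

(ii) Next we show that

$$S\cap\Gamma=\{0\}.\tag{3.8}$$

Let $y_0\in S\setminus\{0\}$. Choose $R$ as in (i), so small that $R<|y_0|$, $s:=R/(4|y_0|)<\kappa$ and $C_1R<|y_0|/64$. Take a return point $y\in B(y_0,R/4)$, and put $g_\lambda(w)=e^{-\lambda(s+i)|w-y|^2}$. For $p\in B(y_0,R/4)$, completing the square gives

$$|\widehat{g_\lambda\sigma}(2\lambda p)|=e^{-\lambda|p|^2s/(1+s^2)}\,|H(z,\lambda(s+i))|,\qquad z=y-\frac p{1-is}.$$

Here $|z|\le|y-p|+s|p|\le R$ and $|p|^2s/(1+s^2)\ge|y_0|R/32$. By (3.7), the left side is at most $Ce^{-\lambda|y_0|R/64}$. Lemma 3.4 gives $2y_0\notin\Gamma$, which proves (3.8).

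(iii) We claim that $\Sigma_{y_0}=\Gamma$ for every $y_0\in S$. One inclusion is Lemma 2.3(a). For the other, let $\xi\notin\Sigma_{y_0}$ and take $\chi$ from Lemma 2.3(b). Return points are dense in $S$, so there is one near which $\chi=1$. Lemma 3.4 with $g_\lambda=\chi$ shows that $\xi\notin\Gamma$.

(iv) Let $L$ be the linear span of all vectors $x-y$, where $x\notin S$ and $y\in S$ is nearest to $x$. By (iii) and Lemma 2.3(c), $\Gamma$ is invariant under translations by $L$. In particular $L\subset\Gamma$.

The locally Lipschitz function $\operatorname{dist}(x,S)^2$ has gradient $2(x-y)\in L$ almost everywhere. It is therefore constant along $L^\perp$, so $S$ is invariant under translations by $L^\perp$. The orthogonal projection of $S$ on $L$ is then contained in $S\cap L$, which is $\{0\}$ by (3.8). As $S$ spans $R^k$, we get $L=\{0\}$. This means that $S=R^k$.

Now (3.8) gives $\Gamma=\{0\}$, so $\sigma$ has a polynomial density. At a return point $y$ where this density is positive, $\sigma_{y,r}$ converges to a multiple of Lebesgue measure as $r\to0$. Hence $\sigma_{y,1}$ is such a multiple, and so is $\sigma$. □

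## 4. Values of the variance constant

Let $\mathcal F_c$ be the set of normalized flat measures whose dimension $k\in\{0,\dots,d\}$ satisfies $\tau_k^2=c$. The null set $\mathcal N$ of Lemma 2.1 does not depend on $K$.

THEOREM 4.1. (Quantization) *Assume Condition 1, and let $x\notin\mathcal N$ be a doubling point. For a real number $c$ the following are equivalent.*

(a) *$\tau^2(h,x)\to c$ in logarithmic density.*

(b) *For every neighbourhood $U$ of $\mathcal F_c$, the set $\{h:\nu_{x,h}\notin U\}$ has logarithmic density zero.*

*In that case $c=\tau_k^2$ for some $k\in\{0,\dots,d\}$. If only one such $k$ exists, then*

$$\lim_{h\to0}\frac{\log\nu(B(x,h))}{\log h}=k.\tag{4.1}$$

PROOF. (i) Put

$$\Lambda(\sigma)=\sigma(B(0,1))\int K^2(|w|)\,\sigma(dw)\Big/\Big(\int K(|w|)\,\sigma(dw)\Big)^2.$$

Then $\tau^2(h,x)=\Lambda(\nu_{x,h})$. On $\mathcal K_x$, the function $\Lambda$ is continuous at every measure that does not charge the unit sphere. It equals $\tau_k^2$ at flat measures of dimension $k$. Hence (b) implies (a).

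(ii) Assume (a), and let $Q$ be a tangent distribution at $x$. By invariance and Fubini's theorem, $Q$-almost every $\sigma$ gives no mass to the unit sphere. Therefore $\Lambda=c$ holds $Q$-almost surely. By invariance and right continuity, almost every $\sigma$ satisfies (3.1) at $z=0$ for all $r$. It also satisfies (2.1) at $z=0$ for all $r$.

Apply Birkhoff's theorem to the map $\sigma\mapsto\sigma_{0,1/2}$ and to the sets of a countable base. Almost every point of a set returns to it with positive frequency. So $0$ is a return point of almost every $\sigma$.

By Lemma 2.1(b), for $Q$-almost every $\sigma$ these three properties hold at $\sigma$-almost every point. Inequality (2.1) extends to the whole support by approximation of balls.

(iii) A point mass is flat. Any other such $\sigma$, regarded as a measure on the linear span of its support, satisfies Condition 3. Lemma 3.1 gives (3.2) at $\sigma$-almost every point, with fixed constants.

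Let $\Omega_n$ be the set of measures that satisfy (3.3), on the span of their support, with $R=1$ and $\vartheta=1/n$. It is a Borel set, since it suffices to test polynomials with rational coefficients. By Lemma 3.3, the sets $\Omega_n$ cover $Q$-almost all measures other than point masses. By Poincaré's recurrence theorem, almost every $\sigma\in\Omega_n$ has $\sigma_{0,2^{-j}}\in\Omega_n$ for infinitely many $j$. This is (3.3) for arbitrarily small $R$.

Proposition 3.1 now shows that $Q$-almost every $\sigma$ is flat. Since $\Lambda(\sigma)=c$, we have $Q(\mathcal F_c)=1$. In particular $\mathcal F_c\neq\emptyset$. If (b) failed for an open $U$, some tangent distribution would charge the compact set $\mathcal K_x\setminus U$. So (b) holds.

(iv) Put $Z(h)=\int(1-|y-x|/h)_+\,\nu(dy)$, which is comparable to $\nu(B(x,h))$. The quantity $\log\{Z(h)/Z(h/2)\}$ is a continuous function of $\nu_{x,h}\in\mathcal K_x$. It equals $k\log2$ at flat measures of dimension $k$. If $k$ is unique, then by (b) its average over $h=e^{-t}$, $0\le t\le T$, tends to $k\log2$. This average telescopes to $-(\log2)\,T^{-1}\log Z(e^{-T})+O(1/T)$, which gives (4.1). □

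THEOREM 4.2. *Assume Condition 1, and let Condition 2 hold at $x\notin\mathcal N$. Suppose that $\tau^2(h_n,x)\to c\in(0,\infty)$. Then $x$ is a doubling point and $\tau^2(h,x)\to c$ as $h\to0$. Hence all the conclusions of Theorem 4.1 hold.*

PROOF. Write $F(h)=\nu(B(x,h))$ and $I_j(h)=\int K^j(|y-x|/h)\,\nu(dy)$, so that $\tau^2=FI_2/I_1^2$.

Suppose $K(1)=0$. Condition 2 gives a constant $C$ such that, for every $\theta<1$,

$$F(h_n)\le CI_1(h_n)\le CF(\theta h_n)+CK(\theta)F(h_n).$$

Choosing $\theta$ with $CK(\theta)\le1/2$ yields $F(h_n)\le2CF(\theta h_n)$.

Suppose $K(1)>0$, and choose $\theta>1$ with $K(\theta)>0$. Since $I_2\le I_1$,

$$\tau^2(h_n,x)\le\frac{F(h_n)}{K(\theta)F(\theta h_n)},$$

so $F(\theta h_n)/F(h_n)$ is bounded. In both cases $h_{n+1}/h_n\to1$ implies that $x$ is a doubling point.

Translation is continuous in the space $L^1(w)$ of Lemma 3.1. Together with (2.1), this gives $I_j(th)/I_j(h)\to1$ as $t\to1$, uniformly in $h\le1$. For $h_{n+1}\le h\le h_n$, monotonicity of $F$ therefore places $\tau^2(h,x)$ between $(1+o(1))\tau^2(h_{n+1},x)$ and $(1+o(1))\tau^2(h_n,x)$. □

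*Remark* 1. (a) For the Epanechnikov kernel $(1-t^2)_+$ and the Gaussian kernel $e^{-t^2/2}$ we have, respectively,

$$\tau_k^2=\frac{2(k+2)}{k+4},\qquad\tau_k^2=\frac1{2^k\,\Gamma(k/2+1)},$$

where $\Gamma$ is now Euler's function. Both sequences are strictly monotone, so (4.1) applies.

(b) Every listed value is attained. If $\nu(B(x,th))/\nu(B(x,h))\to t^k$ for all $t>0$, dominated convergence gives $\tau^2(h,x)\to\tau_k^2$. This holds almost everywhere for every $k$-rectifiable measure.

(c) The null set cannot be omitted: for $\nu(dy)=|y|^{s-1}dy$ on the line, $\tau^2(h,0)=\tau_s^2$ for any $s>0$. Nor can all regularity of $K$ be omitted: the window $K=1_{[0,1]}$ gives $\tau^2\equiv1$ for every $\nu$.

(d) For the Epanechnikov kernel, (3.1) can be solved directly, as in the characterization of Gupta and Kirmani (2000). With $G(u)=\frac12\int(u-|w|^2)_+^2\,\sigma(dw)$ it reads $2GG''=cG'^2$. Since $G>0$ and $G(0+)=0$, the function $G$ is a power. If $\tau^2(h,x)\to c$, this applies to every limit of $\nu_{x,h}$. So at doubling points outside $\mathcal N$, an ordinary limit exists exactly when the ratio condition in (b) holds with an integer $k$. For general $K$ we have not proved that an ordinary limit forces flatness at *all* small scales.

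## 5. Asymptotic normality

Let $\{X_n\}$ have a transition density $p(u,y)$ with respect to $\nu$ and stationary law $\pi=f\nu$. Assume uniform ergodicity, that is, $|P^n(u,A)-\pi(A)|\le C\rho^n$ for all $u$ and $A$, with $\rho<1$. The initial law is arbitrary. Put

$$T_n(x)=\sqrt{n\gamma_n(x)}\Big[f_n(x)-\int W(h_n,x,y)\,\pi(dy)\Big].$$

THEOREM 5.1. (Limit laws) *Assume Condition 1. Then the following holds for $\nu$-almost every $x$ at which $f(x)>0$, $\nu(\{x\})=0$, $n\gamma_n(x)\to\infty$ and Condition 2 is satisfied. First,*

$$T_n(x)/\tau(h_n,x)\xrightarrow{\mathcal D}N(0,f(x)).\tag{5.1}$$

*Second, if $T_n(x)$ has a nondegenerate limit law, that law is $N(0,f(x)\tau_k^2)$ for some $k\in\{0,\dots,d\}$, and the conclusions of Theorem 4.1 hold at $x$.*

Statement (5.1) is a routine self-normalized form of the known central limit theorem. We prove it because it must be available without assuming that (1.2) converges.

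PROOF. (i) Put $\xi_n(y)=K(|y-x|/h_n)/\sqrt{I_2(h_n)}$. The left side of (5.1) is $n^{-1/2}\sum_{i\le n}[\xi_n(X_i)-\pi\xi_n]$.

If $K(1)>0$, then $I_2\ge K(1)^2F$. If $K(1)=0$, then $I_2\ge I_1^2/F$, and Condition 2 applies. In both cases $I_2(h_n)\ge\gamma_n(x)/C$, so $\|\xi_n\|_\infty=o(\sqrt n)$.

At almost every $x$, the ratio $\nu(B(x,r))/r^d$ is bounded below for $r\le1$. Thus, outside any neighbourhood of $x$, the function $\xi_n$ tends to zero uniformly and in $L^2(\nu)$. Also $\xi_n^2$ is a mixture of normalized indicators of balls about $x$. The differentiation theorem of Besicovitch therefore gives, for each $g\in L^1(\nu)$,

$$\int\xi_n^2g\,d\nu\to g(x)\quad\text{for almost every }x.\tag{5.2}$$

In particular $\pi\xi_n^2\to f(x)$.

For $U$ in a countable base of open balls, put $g_U(y)=\int P(u,U)p(u,y)\,\pi(du)$. If $x\in U$, the Cauchy–Schwarz inequality and (5.2) give

$$\limsup_n\pi[(P\xi_n)^2]\le\lim_n\int\xi_n^2g_U\,d\nu=g_U(x).$$

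As $U$ shrinks to $x$, dominated convergence gives $g_U(x)\to0$, because $P(u,\{x\})=0$. Hence $\pi[(P\xi_n)^2]\to0$.

(ii) Suppose first that the chain is stationary. It is $\varphi$-mixing at a geometric rate. By the covariance inequality (Campos and Dorea (2005), Lemma 2.2 and Proposition 4.1),

$$\operatorname{var}\Big(\sum_{i\le n}g(X_i)\Big)\le Cn\,\pi g^2.$$

Taking $g=P\xi_n$ shows that the summands $\xi_n(X_i)-\pi\xi_n$ may be replaced by the martingale differences $d_i=\xi_n(X_i)-P\xi_n(X_{i-1})$. These are uniformly $o(\sqrt n)$.

Taking $g=\xi_n^2$ shows that $n^{-1}\sum\xi_n^2(X_i)\to f(x)$ in probability. Since $\pi[(P\xi_n)^2]\to0$, also $n^{-1}\sum d_i^2\to f(x)$ in probability. The theorem of McLeish (1974) gives (5.1).

For another initial law, any fixed number $l$ of terms is negligible. The law of the remaining path is within $C\rho^l$ of the stationary one in total variation. So (5.1) holds again.

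(iii) By (5.1) and the convergence of types, $T_n(x)$ has a nondegenerate limit law exactly when $\tau^2(h_n,x)$ has a positive finite limit. Theorem 4.2 completes the proof. □

*Remark* 2. Suppose that $\nu(B(x,r))$ is comparable to $r^s$ for small $r$, uniformly on the support, where $s$ is not an integer. The Cantor measure is an example. Every point of the support is a doubling point, and no limit of $\nu_{x,h}$ is flat. Let $h_n\downarrow0$, $h_{n+1}/h_n\to1$ and $nh_n^s\to\infty$. Then, for every kernel in Condition 1, hypothesis (3.15) of Campos and Dorea (2005) fails almost everywhere. Moreover, at $\pi$-almost every $x$, $T_n(x)$ has no nondegenerate limit law, even for independent observations. Confidence intervals for $\int W(h_n,x,y)\,\pi(dy)$ can still be based on (5.1), since $\tau(h_n,x)$ is computable from $\nu$.
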